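# Kernel Change-point Location with Little or No Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel change-point analysis scans a sample with a regularized Fisher discriminant ratio and reports the maximizer as the instant of change. We ask how much regularization this estimator needs, and where it goes when given less. For any bounded universal kernel, we prove that it locates every change if and only if the effective dimension of every sample is $o(n)$. Its error is then $O_P(1)$, with a limiting distribution that does not depend on the kernel. For the Gaussian kernel on $\mathbb R^d$, the condition on the regularization parameter is $\log(1/\gamma_n)=o(n^{1/d}\log n)$. For a Matérn kernel of smoothness $\nu$, it is $\gamma_n n^{1+2\nu/d}\to\infty$. Below the Matérn threshold, an explicit criterion decides whether the error stays bounded or the estimator runs to an end of the search window. Without regularization, a generic small change is detected, but is placed at the end with the larger Rényi entropy. Deleting the diagonal of one matrix restores an $O_P(1)$ error, even at $\gamma=0$.

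## 1 Introduction

A change-point procedure has two outputs, a decision and a location. Harchaoui, Bach and Moulines [1] obtain both from one curve, the studentized kernel Fisher discriminant ratio between the observations before and after a candidate instant. Their theory concerns the height of this curve, with a regularization parameter $\gamma$ that is fixed or decays more slowly than $n^{-1/2}$. Their segmentation experiments also rely on the position of its maximum, and use $\gamma=10^{-5}$.

How small can $\gamma$ be before the maximum leaves the change-point? The usual analysis replaces the empirical covariance operator by its population value, and this is unavailable in the range of interest. We show that the whole curve is nevertheless determined, to first order, by two numbers. One is quadratic in the size of the change and creates a peak at the right place. The other is linear in the size of the change, comes from the leverages of the observations, and tilts the curve. Comparing them gives the exact amount of regularization required, the behaviour with less, and a correction.

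Sections 2 and 3 introduce the estimator and describe the curve. Section 4 gives the necessary and sufficient condition and the limiting distribution. Section 5 treats smaller values of $\gamma$, and Section 6 discusses earlier work. The main proofs are in the appendices.

## 2 Change-point location

This section fixes the model and recalls the statistic of [1].

**Model** Let $\mathsf k$ be a measurable kernel on a separable metric space, with separable RKHS $\mathcal H$. As in [1], we assume that **(A1)** $\mathsf k$ is bounded, and **(A2)** $\mathcal H$ is dense in $L^2(\mu)$ for every probability measure $\mu$.

Fix $0<u<v<1$. A *change* is a triple $(P,Q,\tau)$ with $P\ne Q$ and $u<\tau<v$, such that $m:=\tau P+(1-\tau)Q$ is not finitely supported. The last requirement is the infinite-rank assumption (B2) of [1] for $m$. The observations $X_1,\dots,X_n$ are independent, with law $P$ up to $k^\star=\lfloor n\tau\rfloor$ and law $Q$ afterwards. The function $h:=d(P-Q)/dm$ is bounded, and
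$$dP/dm=1+(1-\tau)h,\qquad dQ/dm=1-\tau h .$$

**Estimator** Put $n_k=k(n-k)/n$. Let $\hat\delta_k$ be the difference between the empirical mean elements of $X_1,\dots,X_k$ and $X_{k+1},\dots,X_n$. Let $\hat\Sigma_k$ be the average of their empirical covariance operators, with weights $k/n$ and $1-k/n$. Define
$$\mathsf{KFDR}_k=n_k\langle\hat\delta_k,(\hat\Sigma_k+\gamma)^{-1}\hat\delta_k\rangle,\qquad T(k)=\frac{\mathsf{KFDR}_k-d_1(k)}{\sqrt2\,d_2(k)},$$
where $d_r(k)^r=\operatorname{Tr}\{(\hat\Sigma_k+\gamma)^{-r}\hat\Sigma_k^r\}$, as in [2]. The estimator $\hat k$ is any maximizer of $T(k)$ over the window $un\le k\le vn$. The *scan test* compares $\max_kT(k)$ with its permutation distribution, at a fixed level.

**Conventions** Throughout, $\gamma=\gamma_n\to0$ and $\lambda:=n\gamma$. The letters $c,C$ denote positive constants, and "w.h.p." means with probability tending to one. All results also hold along subsequences.

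## 3 The profile of the scan

We first express the statistic as a quadratic form, and then describe its shape.

**Ridge form** Let $K$ be the Gram matrix, and set
$$G=(K+\lambda I)^{-1},\qquad M=G-\frac{G\mathbf 1\mathbf 1^\top G}{\mathbf 1^\top G\mathbf 1},\qquad \bar M=\frac{nM}{\operatorname{Tr}M}.$$
Then $0\preceq M\preceq G$, $M\mathbf 1=0$ and $\operatorname{Tr}(G-M)\le\|G\|$. Moreover,
$$y^\top Gy=\min\{\|f\|_{\mathcal H}^2+|a|^2:\ f(X_i)+\sqrt\lambda\,a_i=y_i\text{ for all }i\},\tag{1}$$
and $y^\top My$ is the same minimum with a free intercept.

Let $y_k$ be the indicator vector of $\{1,\dots,k\}$. The pooled covariance is $\hat\Sigma=\hat\Sigma_k+(n_k/n)\hat\delta_k\otimes\hat\delta_k$. Solving the ridge regression gives
$$\gamma\,y_k^\top My_k=\frac{n_k}n-\Big(\frac{n_k}n\Big)^2\langle\hat\delta_k,(\hat\Sigma+\gamma)^{-1}\hat\delta_k\rangle .$$
By the Sherman–Morrison formula,
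$$\mathsf{KFDR}_k=\frac{n}{\gamma\operatorname{Tr}M}\cdot\frac1{\rho_k}-n,\qquad \rho_k:=\frac{y_k^\top\bar My_k}{n_k}.\tag{2}$$

If $K$ is invertible, $\gamma T(k)$ tends to a multiple of $1/\rho_k$ as $\gamma\downarrow0$. We therefore set $T(k)=1/\rho_k$ when $\gamma=0$. In that case, $(y_k^\top My_k)^{-1/2}$ is the distance between the affine hulls of the two segments in $\mathcal H$, attained along the maximal data piling direction [3].

**A corrected estimator** Let $\tilde k$ minimize, over the same window, the centred form with its diagonal deleted:
$$\tilde\rho_k:=1+\frac1{n_k}\sum_{i\ne j}\bar M_{ij}\Big(y_{k,i}-\frac kn\Big)\Big(y_{k,j}-\frac kn\Big)=\rho_k-\frac{1-2k/n}{n_k}\sum_{i\le k}(\bar M_{ii}-1).\tag{3}$$
Like $\hat k$, it costs one matrix inversion and $O(n^2)$ further operations.

**Two numbers** Here is the idea. Given the unordered sample, the coordinates of $y_{\lfloor nt\rfloor}$ are nearly independent Bernoulli variables, with means
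$$\eta_t(X_i):=t+b(t)h(X_i),\qquad b(t):=\min(t,\tau)-t\tau .$$
Fitting these means is cheap in (1). The cost comes from the label noise, and is close to $\sum_i\bar M_{ii}\,\eta_t(X_i)(1-\eta_t(X_i))$. This leads to
$$A_n=\frac1n\sum_i\bar M_{ii}h(X_i),\qquad B_n=\frac1n\sum_i\bar M_{ii}h(X_i)^2,$$
and to the profile
$$R_n(t)=1+\frac{(1-2t)b(t)A_n-b(t)^2B_n}{t(1-t)}.$$
The profile is monotone on each side of $\tau$, since
$$R_n'(t)=-\frac{(1-\tau)\{A_n+(1-\tau)B_n\}}{(1-t)^2}\quad(t<\tau),\qquad R_n'(t)=\frac{\tau(\tau B_n-A_n)}{t^2}\quad(t>\tau).\tag{4}$$

The following condition makes the argument rigorous. We verify it in every application.

**(D)** There are $\delta\in(0,1]$ and positive weights $D_i$, permutation-equivariant functions of the sample, such that
$$\bar M\preceq\operatorname{diag}(D_i),\qquad\sum_iD_i^{1+\delta}=O_P(n),\qquad\sum_{i,j}\bar M_{ij}h(X_i)h(X_j)=o_P(n).$$

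**Proposition 1** *Assume (A1–A2) and (D). Then $\rho_k=R_n(k/n)+o_P(1)$ uniformly over the window, and the following hold.*

1. *If $-(1-\tau)B_n+c\le A_n\le\tau B_n-c$ w.h.p., then $\hat k-k^\star=O_P(1)$.*
2. *If $A_n\ge\tau B_n+c$ w.h.p., then $\hat k/n\to v$ in probability. If $A_n\le-(1-\tau)B_n-c$ w.h.p., then $\hat k/n\to u$ in probability.*
3. *If $B_n\ge c$ w.h.p., then $\tilde k-k^\star=O_P(1)$. If also $u<1/2<v$, the power of the scan test tends to one.*

## 4 Limiting distribution of the estimator

In this section $\gamma_n>0$. The leverage of $X_i$ is $1-\lambda G_{ii}$, and the leverages sum to the effective dimension $N=\operatorname{Tr}K(K+\lambda I)^{-1}$. When they are small on average, the weights $\bar M_{ii}$ are nearly equal and the tilt $A_n$ disappears. This suggests the condition

**(E)** $\mathbb E\,N=o(n)$ for i.i.d. samples of size $n$ from every fixed probability measure.

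To describe the limit, take independent $Y_j$, with law $P$ for $j\le0$ and law $Q$ for $j\ge1$. Define a two-sided random walk by
$$W(0)=0,\qquad W(j)-W(j-1)=h(Y_j)-\tfrac12(Ph+Qh).$$
Since $Ph-Qh=m(h^2)>0$, it tends to $-\infty$ in both directions.

**Proposition 2** *Assume (A1–A2).*

1. *If (E) holds, then $\hat k-k^\star$ and $\tilde k-k^\star$ are $O_P(1)$ for every change. Both converge in distribution to $\operatorname{argmax}_jW(j)$ whenever this maximizer is almost surely unique, for instance when $h$ has an atomless law under $m$.*
2. *If (E) fails, then for every $\tau\in(u,v)$ there is a change $(P,Q,\tau)$ such that, along a subsequence, $\hat k/n\to v$ in probability while $\tilde k-k^\star=O_P(1)$.*

So no sequence $\gamma_n$ gives universal consistency at an intermediate rate. Either every change is located to within $O_P(1)$ observations, or some change is missed by a fixed fraction of the sample.

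Recall that the Matérn kernel of smoothness $\nu>0$ on $\mathbb R^d$ has squared norm
$$\|f\|_{\mathcal H}^2=c_0\int|\hat f(\omega)|^2(c_1+|\omega|^2)^s\,d\omega,\qquad s=\nu+d/2 .$$
We write $\beta=2\nu/d$.

**Corollary 3** *On $\mathbb R^d$, with a fixed bandwidth, $\hat k/n\to\tau$ in probability for every change if and only if*

- *$\gamma_nn^{1+\beta}\to\infty$, for a Matérn kernel;*
- *$\log(1/\gamma_n)=o(n^{1/d}\log n)$, for the Gaussian kernel.*

## 5 Behaviour below the threshold

The change constructed for Proposition 2 has an atom. We now show that, for Matérn kernels, failure is also common among regular distributions. Assume:

**(C)** The kernel is Matérn. The laws $P,Q$ have continuous positive densities $p,q$ on $[0,1]^d$, and $\gamma_nn^{1+\beta}\to\kappa\in[0,\infty)$. If $\kappa=0$, then also $d>2\min(\nu,1)$.

The last restriction is void for $d\ge3$, and $\gamma_n=0$ is allowed. We also write $m$ for the pooled density. In this regime $G_{ii}$ is governed by the neighbours of $X_i$, which look like a Poisson process. It is larger where the sample is denser, and this produces the tilt.

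**Proposition 4** *Assume (C). There is a continuous, strictly increasing function $\Psi_\kappa:(0,\infty)\to(0,\infty)$, depending only on $\kappa$ and the kernel, with $\Psi_0(a)\propto a^\beta$, such that the following holds. Put*
$$\langle f,g\rangle_\kappa=\int fg\,\frac{\Psi_\kappa(m)}{m}.$$
*Then, with limits in probability,*
$$\begin{aligned}
\hat k-k^\star&=O_P(1)&&\text{if }\ \langle p,q\rangle_\kappa<\min\{\langle p,p\rangle_\kappa,\langle q,q\rangle_\kappa\},\\
\hat k/n&\to v&&\text{if }\ \langle p,q\rangle_\kappa>\langle q,q\rangle_\kappa,\\
\hat k/n&\to u&&\text{if }\ \langle p,q\rangle_\kappa>\langle p,p\rangle_\kappa .
\end{aligned}$$
*For all $p\neq q$, we have $\tilde k-k^\star=O_P(1)$, and the power of the scan test tends to one if $u<1/2<v$.*

**Corollary 5** *Assume (C), and let $p$ be non-uniform.*

1. *Let $q=p+\theta g$, with $g$ continuous and $\int g=0$. For every sufficiently small fixed $\theta>0$, $\hat k/n$ tends to $v$ if $\int g\Psi_\kappa(p)<0$, and to $u$ if $\int g\Psi_\kappa(p)>0$. The remaining directions $g$ form a proper hyperplane.*
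2. *If $\kappa=0$, $\nu>d/2$ and $q$ is uniform, then $\hat k/n\to v$, however large the change.*

*Proof.* In the first case, both $\langle p-q,q\rangle_\kappa$ and $\langle p-q,p\rangle_\kappa$ equal $-\theta\int g\Psi_\kappa(p)+o(\theta)$. The hyperplane is proper because $\int(1-p)\{\Psi_\kappa(p)-\Psi_\kappa(1)\}<0$. In the second case $m=1+\tau(p-1)$ and $\beta>1$. Hence $\langle p-q,q\rangle_0$ is a positive multiple of $\int(p-1)(m^{\beta-1}-1)>0$. ∎

**Remark** For $\kappa=0$, the integral $\int gp^\beta$ is proportional to the derivative of $\int(p+\theta g)^{1+\beta}$ at $\theta=0$. A small change that alters the Rényi entropy of order $1+2\nu/d$ to first order is therefore placed at the end of the window on the side of larger entropy. The test gives no warning, since it rejects w.h.p.

The corrected estimator has no such threshold.

**Corollary 6** *Take a Matérn kernel with $d>2\min(\nu,1)$, and continuous positive densities $p\ne q$ on $[0,1]^d$. Then $\tilde k-k^\star=O_P(1)$ for every sequence $0\le\gamma_n\to0$.*

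*Proof.* Every subsequence has a further subsequence along which $\gamma_nn^{1+\beta}$ converges in $[0,\infty]$. For a finite limit, use Proposition 4. For an infinite limit, use Corollary 3 and Proposition 2. ∎

## 6 Scope and related works

**Scope** The results concern a fixed change and independent observations. Proposition 4 does not determine $\hat k$ in its equality cases, and does not cover $\kappa=0$ with $d\le2\min(\nu,1)$. For the Gaussian kernel we obtain the exact threshold, but no analogue of Proposition 4.

**Related works** Random-walk limits for change-point estimators go back to Hinkley [4]. Dümbgen [5] proved $O_P(1)$ errors for nonparametric estimators built from seminorms. Garreau and Arlot [6] study location for kernel least squares, and [7] obtains an $O_P(1)$ error from a shortest Hamiltonian path. These methods do not invert a covariance operator.

Among scans that do, the closest location results are those of Zhao and Feng [8], for functional mean changes with ridge values bounded away from zero. Li and Xu [9] treat a fixed ridge in high dimension. Spectrally regularized two-sample tests [10, 11] estimate the covariance on separate data and keep $\gamma$ large enough for that estimate to be accurate, of order at least $(\log n)/n$ in [11]. We know of no earlier necessary and sufficient condition for location, and of no description of the scan beyond it.

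Chu and Chen [12] observed biased location estimates for the edge-count scan, and corrected them with the weighted count of [13]. Formula (3) is the analogue of their correction, with $-M_{ij}$ as signed edge weights.

Several proof devices are borrowed. Conditioning on the pooled sample follows [14], and the Poisson approximation follows [15]. Bump functions at nearest-neighbour scale were used in [16, 17] to study kernel interpolation. Lemma 7 below is a form of the screening effect in kriging [18].

## 7 Conclusion

The kernel change-point estimator tolerates far less regularization than perturbation arguments suggest. It keeps a bounded error until the effective dimension becomes proportional to the sample size. Beyond that point, unequal leverages tilt the scan, and a correct detection can come with a location at the edge of the window. The tilt is carried by the diagonal of $M$, and can be removed at no extra order of cost.

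## A Proof of Proposition 1

Note that (D) gives $\max_iD_i=O_P(n^{1/(1+\delta)})$.

**Step 1: the profile.** Draw i.i.d. pairs $(\Theta_i,Z_i)$, with $\Theta_i$ uniform on $[0,1]$, and $Z_i$ of law $P$ if $\Theta_i\le\tau$ and $Q$ otherwise. Let $\Omega$ be the event that exactly $k^\star$ of the $\Theta_i$ are at most $\tau$. Then $\mathbb P(\Omega)\ge cn^{-1/2}$. Given $\Omega$, the $Z_i$ sorted by $\Theta_i$ have the law of our sample.

Fix $t\in[u,v]$, compute all matrices from $Z$, and put $y_i=1\{\Theta_i\le t\}$ and $\xi_i=y_i-\eta_t(Z_i)$. Given $Z$ alone, the $\xi_i$ are independent, centred and bounded, and
$$\mathbb E(\xi^\top\bar M\xi\mid Z)=nt(1-t)R_n(t).$$

On the event $\sum D_i^{1+\delta}\le Cn$, we have $\|\bar M\|\le C'n^{1/(1+\delta)}$ and $\|\bar M\|_F^2\le n\|\bar M\|$. Apply the Hanson–Wright inequality [19] to $\xi^\top\bar M\xi$, and Hoeffding's inequality to $\sum\bar M_{ii}\xi_i$. For fixed $\varepsilon$, a deviation of size $\varepsilon n$ has probability at most $2\exp(-cn^{\delta/(1+\delta)})$. This remains negligible after division by $\mathbb P(\Omega)$.

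Since $\bar M\mathbf 1=0$, the last part of (D) shows that the vector $\eta_t(Z)$ has $\bar M$-seminorm $o_P(\sqrt n)$. Thus, given $\Omega$,
$$y^\top\bar My=nt(1-t)R_n(t)+o_P(n),\qquad\sum_i\bar M_{ii}y_i=n\{t+b(t)A_n\}+o_P(n).$$
After sorting, $y=y_k$ with $k=nt+o_P(n)$. By Hölder's inequality, uniformly in $k<k'$,
$$\sum_{k<i\le k'}D_i\le O_P(n)\,\{(k'-k)/n\}^{\delta/(1+\delta)}.$$
This sum bounds both the squared $\bar M$-seminorm of $y_{k'}-y_k$ and $\sum_{k<i\le k'}\bar M_{ii}$. A finite grid of values of $t$ therefore gives $\rho_k=R_n(k/n)+o_P(1)$ uniformly.

By (3), $\tilde\rho_k$ has the same profile with $A_n$ replaced by zero. For a randomly permuted sample, take the $\Theta_i$ independent of the observations. The same argument then gives the constant profile $1$.

**Step 2: increments.** Let $L$ be any permutation-equivariant matrix with $0\preceq L\preceq\operatorname{diag}(D_i)$, and put $F_k=y_k^\top Ly_k$. We treat $k>k^\star$; the other side is symmetric. Condition on the two unordered segments. Then $I_j=\{k^\star+1,\dots,k^\star+j\}$ consists of the first $j$ draws without replacement from the $n'=n-k^\star$ points on the right, and
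$$F_{k^\star+j}-F_{k^\star}=\sum_{i\in I_j}\zeta_i+H_j,\qquad\zeta_i=2(Ly_{k^\star})_i+L_{ii},\qquad H_j=\sum_{i\ne i'\in I_j}L_{ii'}.\tag{5}$$

The bound on $L$ implies $\sum_i(Ly_{k^\star})_i^2/D_i\le F_{k^\star}\le\sum_iD_i$. With $r=2(1+\delta)/(2+\delta)\in(1,2)$, Young's inequality gives $|x|^r\le x^2/D_i+D_i^{1+\delta}$. Hence $\sum|\zeta_i|^r=O_P(n)$.

The averages $\bar\zeta_j$ over $I_j$ form a reverse martingale with mean $\bar\zeta:=\bar\zeta_{n'}$. Combine Doob's inequality, Hoeffding's comparison with sampling with replacement [20], and the von Bahr–Esseen inequality [21]. Conditionally, they give
$$\mathbb P\Big(\sup_{j\ge J}|\bar\zeta_j-\bar\zeta|>\varepsilon\Big)\le C\varepsilon^{-r}J^{1-r}\,\frac1n\sum_i|\zeta_i|^r.\tag{6}$$

Likewise $H_j/\{j(j-1)\}$, for $j\ge2$, is a reverse martingale. Its mean $\bar L$ is $O_P(1/n)$. For distinct points on the right, let $g_{ii'}=L_{ii'}-\bar L$, with row sums $g_i$. Let $\pi_l\le(j/n')^l$ be the probability that $l$ given points lie in $I_j$. Expanding the square gives
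$$\operatorname{Var}H_j=2(\pi_2-2\pi_3+\pi_4)\sum_{i\ne i'}g_{ii'}^2+4(\pi_3-\pi_4)\sum_ig_i^2\le C\frac{j^2}{n^2}\max_iD_i\sum_iD_i .$$
Here we used that centring reduces both sums, and that $\|L\|_F^2$ and $|Ly|^2$, for binary $y$, are at most $\max D_i\sum D_i$. Doob's inequality on the $O(\log n)$ dyadic blocks of $j$ now yields
$$\sup_j|H_j/j-(j-1)\bar L|=o_P(1).\tag{7}$$

Consequently, uniformly in $j\ge1$,
$$(F_{k^\star+j}-F_{k^\star})/j=\bar\zeta_j+(j-1)\bar L+o_P(1)=O_P(1).\tag{8}$$

**Step 3: studentization.** We show that, w.h.p., $T(k)$ is a decreasing, permutation-invariant transform of a quantity $V_k$ that satisfies, uniformly over the window,
$$V_k=\rho_k+o_P(1),\qquad V_k-V_{k^\star}=\rho_k-\rho_{k^\star}+o_P(|k-k^\star|/n).\tag{9}$$
For $\gamma=0$, take $V_k=\rho_k$.

For $\gamma>0$, put $\Lambda=\lambda M\preceq I$, and let $O_k$ be the orthogonal projector onto $\{\mathbf 1,y_k\}^\perp$. The nonzero eigenvalues of $n\hat\Sigma_k$ are those of $O_kKO_k$. By block inversion, the nonzero eigenvalues of $\hat\Sigma_k(\hat\Sigma_k+\gamma)^{-1}$ are those of
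$$O_k-\Lambda+\frac{\Lambda y_ky_k^\top\Lambda}{y_k^\top\Lambda y_k}.$$
Let $x_l(k)=y_k^\top\Lambda^{l+1}y_k/y_k^\top\Lambda y_k\in[0,1]$. Taking traces,
$$d_1(k)=\Delta_1-1+x_1,\qquad d_2(k)^2=\Delta_2^2-1+2x_1-2x_2+x_1^2,$$
where $\Delta_1,\Delta_2$ are the same functionals of $\hat\Sigma$. We have $\Delta_2\to\infty$ in probability, because $\gamma_n\to0$ and $\hat\Sigma$ converges in norm to an operator of infinite rank.

Let $e_n=\gamma\operatorname{Tr}M/n\le1/n$, and define $1/V_k=\sqrt2\,\Delta_2e_nT(k)+e_n(n+\Delta_1)$. By (2),
$$\frac1{V_k}=\frac{1+\epsilon}{\rho_k}+e_n(1-x_1)-\epsilon\,e_n\{n+d_1(k)\},\qquad\epsilon=\frac{\Delta_2}{d_2(k)}-1 .$$
Thus $V_k=\rho_k\{1+\phi_n(\rho_k,x_1,x_2)\}$, where $\phi_n$ and its Lipschitz constant tend to zero in probability on bounded sets. This gives the first part of (9), also for permuted samples.

For the second part, apply (8) to $L=\bar M$ and to $L=\bar M\Lambda^l\preceq\bar M$. Call the resulting forms $F$ and $F^{(l)}$, so that $x_l=F^{(l)}/F$. Then
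$$F_{k^\star}|x_l(k)-x_l(k^\star)|\le|F_k-F_{k^\star}|+|F^{(l)}_k-F^{(l)}_{k^\star}| .$$
Hence $|\rho_k-\rho_{k^\star}|$ and $\rho_{k^\star}|x_l(k)-x_l(k^\star)|$ are both $O_P(|k-k^\star|/n)$, uniformly. This proves (9).

**Step 4: conclusion.** Item 2 follows from Step 1, (4) and (9).

For item 1, put $s_j=n(V_{k^\star+j}-V_{k^\star})/j$, and fix a small $\varepsilon>0$. By Step 1 and (4), w.h.p. $s_j\ge c\tau/2$ for all $j\ge\lfloor\varepsilon n\rfloor$ in the window. Now $\rho_k$ is $F_k/n$ times a smooth function of $k/n$. So (8) and (9) give
$$\sup_{J\le j\le\varepsilon n}|s_j-s_{\lfloor\varepsilon n\rfloor}|\le\varepsilon\,O_P(1)+C\sup_{j\ge J}|\bar\zeta_j-\bar\zeta|+o_P(1),$$
where the $O_P(1)$ term does not depend on $\varepsilon$ or $J$. Choose $\varepsilon$ small, and then $J$ large using (6). With probability arbitrarily close to one, $s_j>0$ for all $j\ge J$. Together with the symmetric statement on the left, this proves item 1.

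The same argument applies to $\tilde\rho_k$, using (8) also for $L=\operatorname{diag}(\bar M_{ii})$. Its profile has $A_n=0$, so $B_n\ge c$ suffices.

Finally, $R_n(1/2)=1-\min(\tau,1-\tau)^2B_n$, whereas $\min_kV_k\to1$ for a permuted sample. So the permutation $p$-value tends to zero in probability. ∎

## B Proof of Proposition 2

**Preliminaries.** Fix $\lambda$, and regard $N$ as a function of a finite list of points. By (1), the leverage of a point decreases when others are added, so $N$ is subadditive. By eigenvalue interlacing, adding a point increases $N$ by an amount in $[0,1]$. Also $N\le\operatorname{rank}K$.

Next,
$$\lambda\operatorname{Tr}G\ge cn\ \text{ w.h.p.}\quad\Longrightarrow\quad\text{(D)}.\tag{10}$$
Indeed, $\lambda\operatorname{Tr}M\ge cn-1$, so we may take $D_i=n/(\lambda\operatorname{Tr}M)=O_P(1)$. For $f\in\mathcal H$, (1) gives, w.h.p.,
$$\frac1n\sum_{i,j}\bar M_{ij}h(X_i)h(X_j)\le C\Big\{\gamma\|f\|_{\mathcal H}^2+\frac1n\sum_i(h-f)^2(X_i)\Big\}.$$
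The right side tends to $C\,m((h-f)^2)$, which (A2) makes arbitrarily small.

**Sufficiency.** Under (E), monotonicity and subadditivity give $N=o_P(n)$ for a sample with a change. Hence (10) applies, $\bar M=(1+o_P(1))\Lambda$, and $\sum|\bar M_{ii}-1|=o_P(n)$. It follows that $A_n\to m(h)=0$ and $B_n\to B:=m(h^2)>0$. By Proposition 1, both errors are tight.

To identify the limit, let $\eta=(\eta_\tau(X_i))_i$ and $\xi=y_{k^\star}-\eta$. By (D), $|\Lambda\eta|^2\le\eta^\top\Lambda\eta=o_P(n)$. Both $|\xi|^2/n$ and $\xi^\top\Lambda\xi/n$ tend to $m(\eta_\tau(1-\eta_\tau))$, the first by the law of large numbers and the second by the profile at $\tau$. Therefore
$$|(I-\Lambda)\xi|^2\le\xi^\top(I-\Lambda)\xi=o_P(n),\qquad\text{and so}\qquad|\bar My_{k^\star}-\xi|^2=o_P(n).$$

By exchangeability within segments, errors that vanish on average also vanish at any fixed offset from $k^\star$. So (5), (7) and their counterparts on the left, with $L=\bar M$, give for fixed $i-k^\star$
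$$F_i-F_{i-1}=1-2\eta_\tau(X_i)+o_P(1).$$
Since $\rho_{k^\star}\to1-\tau(1-\tau)B$ and $n_i-n_{i-1}\to1-2\tau$, we obtain
$$n(\rho_i-\rho_{i-1})=-2\{h(X_i)-\tfrac12(1-2\tau)B\}+o_P(1).$$

Now $(1-2\tau)B=Ph+Qh$. By (9), the process $j\mapsto n(V_{k^\star+j}-V_{k^\star})$ converges in distribution to $-2W$ on finite sets. The correction in (3) has increments $o_P(1/n)$ at these indices, so the same holds for $\tilde\rho$. Tightness and uniqueness of the maximizer give the stated limit.

**Necessity.** Suppose that $\mathbb EN\ge cn$ along a subsequence, for samples from some $\mu$. Then $\mu$ is not finitely supported. Fix a point $x_0$. Its copies contribute at most one to $N$. After conditioning $\mu$ and reducing $c$, we may therefore assume $\mu(\{x_0\})=0$.

By subadditivity, $\lceil n/3\rceil$ points from $\mu$ have $\mathbb EN\ge cn/3$. By the bounded differences inequality, they have $N\ge cn/4$ w.h.p.

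Put $m=(\delta_{x_0}+\mu)/2$ and $\theta=c/10$. Let $h=\theta$ at $x_0$ and $h=-\theta$ elsewhere, and define $P,Q$ by the densities in Section 2. The sample contains $n/2+o_P(n)$ copies of $x_0$, whose leverages sum to at most one. Hence (10) applies. The other observations are i.i.d. from $\mu$, so $N\ge cn/4$ w.h.p. Moreover,
$$\lambda\sum_iM_{ii}h(X_i)=\theta N+o_P(n),\qquad\lambda\operatorname{Tr}M\le n .$$
Thus $A_n\ge\theta c/5=2\theta^2$ w.h.p., while $B_n=\theta^2$. Items 2 and 3 of Proposition 1 apply. ∎

## C Proof of Proposition 4

Fix a smooth function $0\le\psi\le1$, equal to one on $B(0,1/2)$ and supported in the open unit ball. Write $|f|_s^2=c_0\int|\hat f|^2|\omega|^{2s}d\omega$.

**Step 1: locality.** Take first $\lambda=\kappa n^{-\beta}$ exactly. Let $\Pi$ be a locally finite set containing $0$. Call a pair $(f,a)\in H^s\times\ell^2(\Pi)$ *feasible* if
$$f(z)+\sqrt\kappa\,a_z=1\{z=0\}\quad\text{for all }z\in\Pi .$$
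Let $\mathcal E_n(\Pi)$ be the infimum of $c_0\int|\hat f|^2(c_1n^{-2/d}+|\omega|^2)^s+|a|^2$ over feasible pairs. Let $\mathcal E(\Pi)$ be the infimum of $|f|_s^2+|a|^2$ over compactly supported feasible pairs. Rescaling (1) gives
$$n^{-\beta}G_{ii}=\mathcal E_n\big(\{n^{1/d}(X_j-X_i)\}_{j\le n}\big).$$

**Lemma 7** *Suppose that $\sup_{|x|\le R}\operatorname{dist}(x,\Pi)=o(R)$. Let $\Pi_n$ be finite sets that agree with $\Pi$ on any given ball for all large $n$. Then $\mathcal E_n(\Pi_n)\to\mathcal E(\Pi)$.*

*Proof.* A compactly supported pair that is feasible for $\Pi$ is eventually feasible for $\Pi_n$. Dominated convergence gives $\limsup\mathcal E_n(\Pi_n)\le\mathcal E(\Pi)<\infty$.

For the converse we need a cut-off estimate. If $Z$ is a sufficiently dense subset of the unit ball $\mathbb B$, then
$$|\psi f|_s\le C\big(|f|_s+\sup\nolimits_Z|f|\big).\tag{11}$$
Indeed, by the Bramble–Hilbert lemma [22], some polynomial $\pi$ of degree less than $\lceil s\rceil$ satisfies $\|f-\pi\|_{H^s(\mathbb B)}\le C|f|_s$. Sobolev embedding then bounds $\pi$ on $Z$ by the right side of (11). On polynomials of this degree, the supremum over any sufficiently dense set controls every norm, uniformly in the set. This proves (11).

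Let $(f_n,a_n)$ be optimal for $\Pi_n$. Choose $R_n\to\infty$ with $\Pi_n=\Pi$ on $B(0,R_n)$, and put $\psi_n=\psi(\cdot/R_n)$. Work in the Hilbert space with squared norm $|f|_s^2+|a|^2$, namely $L^2(c_0|\omega|^{2s}d\omega)\times\ell^2(\Pi)$. Set
$$w_n=(f_n,a_n1_{B(0,R_n)}),\qquad w_n'=(\psi_nf_n,\psi_na_n).$$
The pair $w_n'$ is compactly supported and feasible for $\Pi$. Feasibility bounds $f_n$ uniformly on $\Pi_n$. So (11), after rescaling, shows that $w_n'$ is bounded.

The difference $w_n-w_n'$ is thus bounded, and it vanishes on $B(0,R_n/2)$. Fix an integer $\ell\ge s/2$. The functionals $a\mapsto a_z$ and $f\mapsto\int f\,\Delta^\ell\varphi$, for $\varphi\in C_c^\infty$, are continuous on our Hilbert space and separate its points. Each of them eventually vanishes on $w_n-w_n'$. Hence $w_n-w_n'\to0$ weakly.

The compactly supported feasible pairs form an affine set. Let $w$ be the point of least norm in its closure. Then $\langle w_n',w\rangle=\|w\|^2=\mathcal E(\Pi)$, so $\langle w_n,w\rangle\to\|w\|^2$. Therefore $\liminf\mathcal E_n(\Pi_n)\ge\liminf\|w_n\|^2\ge\mathcal E(\Pi)$. ∎

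**Step 2: domination when $\kappa=0$.** Let $J=\lfloor\nu\rfloor+1$. Let $X_{(1)},\dots,X_{(J)}$ be the nearest neighbours of $X_i$, at distances $r_1<\dots<r_J$. Put
$$U_i=\big(r_1\cdots r_{J-1}\,r_J^{\,\nu-J+1}\big)^{-2}.$$

**Lemma 8** *We have $K^{-1}\preceq C\operatorname{diag}(U_i)$. If $d>2\min(\nu,1)$, then $\mathbb E(n^{-\beta}U_i)^{1+\delta}\le C$ for some $\delta\in(0,1]$.*

*Proof.* The function
$$f_i(x)=\psi\Big(\frac{x-X_i}{r_J}\Big)\prod_{j<J}\frac{\langle x-X_{(j)},X_i-X_{(j)}\rangle}{r_j^2}$$
equals one at $X_i$ and vanishes at all other observations. Its derivatives of order $l$ are bounded by $C_lr_J^{-l}\prod_{j<J}(r_J/r_j)$. By scaling, $\|f_i\|_{\mathcal H}^2\le CU_i$.

By Stone's cone argument [23], each point of $\mathbb R^d$ lies in a bounded number of the open balls $B(X_i,r_J)$, the bound depending only on $d$ and $J$. Write the $H^s$ norm in Sobolev–Slobodeckij form. At each point, or pair of points, only boundedly many $f_i$ contribute to the integrand. The Cauchy–Schwarz inequality gives $\|\sum y_if_i\|_{\mathcal H}^2\le C\sum y_i^2U_i$. The first claim follows from (1).

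Since $p,q$ are bounded above and below, the distances $z_j=n^{1/d}r_j$ have joint density at most $Ce^{-cz_J^d}\prod_jz_j^{d-1}$ on $z_1<\dots<z_J$. Each $z_j^{-1}$ appears in $n^{-\beta}U_i$ with an exponent at most $2\min(\nu,1)<d$. This gives the moment bound. ∎

**Step 3: law of large numbers.** Let $\Pi^a$ be a Poisson process of intensity $a$ with the origin added, and define $\Psi_\kappa(a)=\mathbb E\,\mathcal E(\Pi^a)$. We claim that, for continuous $g$,
$$n^{-1-\beta}\sum_iM_{ii}\,g(X_i)\longrightarrow\int g\,m\,\Psi_\kappa(m)\quad\text{in probability}.\tag{12}$$
The argument also allows $p=q$.

Pick two distinct indices uniformly at random. The corresponding observations converge in total variation to independent $Y,Y'$ of law $m$. On bounded windows, the rescaled samples around them converge jointly, in total variation, to conditionally independent copies of $\Pi^{m(Y)}$ and $\Pi^{m(Y')}$. We may therefore couple them to agree on growing balls w.h.p., and almost surely eventually along subsequences.

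Poisson processes satisfy the hypothesis of Lemma 7 almost surely. So the two values of $n^{-\beta}G_{ii}g(X_i)$ converge in distribution to independent copies of $\mathcal E(\Pi^{m(Y)})g(Y)$. Computing two moments gives the law of large numbers for truncated summands. The summands are bounded when $\kappa>0$, and uniformly integrable by Lemma 8 when $\kappa=0$. This proves (12) for $G$ at $\lambda=\kappa n^{-\beta}$, and shows that $\Psi_\kappa$ is finite.

Now let $\lambda n^\beta\to\kappa$. If $\kappa>0$, this changes $G$ by a factor $1+o(1)$ in the positive semidefinite order. If $\kappa=0$, the eigenvalues of $K^{-1}-G\succeq0$ are $\lambda x^2/(1+\lambda x)\le\lambda^\delta x^{1+\delta}$, where $x$ runs over the eigenvalues of $K^{-1}$. By Lemma 8,
$$\operatorname{Tr}(K^{-1}-G)\le C\lambda^\delta\sum_iU_i^{1+\delta}=o_P(n^{1+\beta}).$$
In both cases $\operatorname{Tr}(G-M)\le\|G\|=o_P(n^{1+\beta})$. This proves (12).

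**Step 4: the function $\Psi_\kappa$.** Suppose all feature vectors of a sample lie within distance $\sigma$ of a subspace of dimension $J$. Then the eigenvalues of $K$ beyond the $J$th sum to at most $n\sigma^2$, so
$$N\le J+n\sigma^2/\lambda.\tag{13}$$
For a Matérn kernel on a fixed cube, the power function bound of [24], applied to a regular grid, gives $\sigma^2\le CJ^{-\beta}$. Hence, for fixed $\varepsilon>0$ and large $n$,
$$N/n\le\varepsilon+C\varepsilon^{-\beta}/(\lambda n^\beta).\tag{14}$$

For $\kappa>0$, scaling gives
$$\kappa\Psi_\kappa(a)=\chi(\kappa a^\beta),\qquad\chi(x):=\mathbb E\inf_f\Big\{x|f|_s^2+\sum_{z\in\Pi^1}\big(f(z)-1\{z=0\}\big)^2\Big\},$$
with $f$ compactly supported. The function $\chi$ is nonnegative, concave and nondecreasing. Taking a small multiple of a narrow bump at the origin shows that $\chi<1$. By (12), uniform samples satisfy
$$N/n\to1-\chi(\kappa)\quad\text{when }\lambda=\kappa n^{-\beta}.\tag{15}$$
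So (14) implies $\chi(x)\to1$ as $x\to\infty$. A concave function with these properties is continuous, strictly increasing and positive on $(0,\infty)$.

For $\kappa=0$, scaling gives $\Psi_0(a)=a^\beta\Psi_0(1)$, and $\Psi_0(1)\ge\Psi_1(1)>0$.

**Step 5: conclusion.** If $\kappa>0$, condition (D) follows from (12) and (10). If $\kappa=0$, take $D_i=CnU_i/\operatorname{Tr}M$. Lemma 8 and (12) give the first two parts of (D). For the third, choose $f\in C_c^\infty$ with $|h-f|\le\varepsilon$ on the cube. Then
$$\sum_{i,j}M_{ij}h(X_i)h(X_j)\le2\|f\|_{\mathcal H}^2+C\varepsilon^2\sum_iU_i .$$
Divide by $\operatorname{Tr}M$, which is of order $n^{1+\beta}$, and let $\varepsilon\downarrow0$.

Finally, put $Z_\kappa=\int m\Psi_\kappa(m)$. Since $h=(p-q)/m$, (12) gives
$$A_n+(1-\tau)B_n\to\frac{\langle p-q,p\rangle_\kappa}{Z_\kappa},\qquad\tau B_n-A_n\to\frac{\langle q-p,q\rangle_\kappa}{Z_\kappa},\qquad B_n\to\frac{\langle p-q,p-q\rangle_\kappa}{Z_\kappa}>0 .$$
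Proposition 1 completes the proof. ∎

## D Proof of Corollary 3

By Proposition 2, it suffices to decide when (E) holds. For sufficiency we may restrict to a fixed cube: by subadditivity, the observations outside a large cube contribute an arbitrarily small fraction of $n$ to $\mathbb EN$.

**Matérn kernels.** Sufficiency is (14). If $\lambda n^\beta\le\kappa$ along a subsequence, for some $\kappa>0$, then (E) fails by (15), because $N$ decreases with $\lambda$.

**Gaussian kernel.** Rescale so that $\mathsf k(x,y)=e^{-|x-y|^2/2}$. The functions $e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$ [25]. Let $r=\lfloor\varepsilon n^{1/d}\rfloor$, with $0<\varepsilon\le1$.

Truncating at degree $r$ gives (13) with $J\le(r+1)^d$ and $\sigma^2\le C^r/r!$. If $\log(1/\gamma_n)=o(n^{1/d}\log n)$, then $\sigma^2/\lambda\to0$ for every $\varepsilon$. Hence (E) holds.

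Conversely, suppose $\log(1/\gamma_n)\ge cn^{1/d}\log n$ along a subsequence, and sample uniformly from $[0,1/2]^d$. Take a grid of mesh $1/r$, and select one point from each occupied cell with even indices. The resulting set $I$ is $1/r$-separated in the supremum norm, and $\mathbb E|I|\ge c'r^d$.

We bound its Gram matrix $K_I$ from below by trigonometric interpolation, as in [26]. Apply $\arccos$ to each coordinate, and include all sign changes. The resulting points are $1/r$-separated on the torus. The tensor Fejér kernel of degree $C_0r$, normalized to equal one at the origin, is bounded by $\prod_l\min\{1,C(C_0r|\theta_l|)^{-2}\}$. Each half-open cell of side $1/r$ contains at most one point. Summing over cells shows that, for $C_0=C_0(d)$ large, the interpolation matrix has off-diagonal row sums at most $1/2$.

Bounded data, extended evenly, are therefore interpolated by a bounded-coefficient combination of translates of this kernel. The interpolant is even in each variable. Expanding in Chebyshev polynomials turns it into a polynomial in $x=\cos\theta$, of degree at most $C_0r$ in each variable, with coefficients at most $e^{Cr}$.

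Apply this to the data $e^{|X_i|^2/2}y_i$ with $|y|\le1$, and multiply the polynomial by $e^{-|x|^2/2}$. This gives an interpolant of $y$ with squared $\mathcal H$-norm at most $e^{Cr\log r}$, where $C$ does not depend on $\varepsilon$. By (1), every eigenvalue of $K_I$ is at least $e^{-Cr\log r}$. For small $\varepsilon$, this exceeds $\lambda$ along the subsequence. Then $N\ge|I|/2$, and (E) fails. ∎
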